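\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathbb L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\side}{side}

\title{Arbitrary weights and exact rates of approximation\\ by shallow ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the unit ball of a weighted variation space on a convex body $\Omega\subset\R^d$ is approximated in $L_2(\Omega)$ by shallow ReLU$^k$ networks of width $n$. DeVore, Nowak, Parhi and Siegel found a weight on the Euclidean ball that enlarges the variation space without changing its approximation rate. Yang and Shi determined the polynomial exponent of the error for a one-parameter family of weights. We treat every weight, with no regularity assumption. On balls, positively curved bodies and polytopes, the error equals $n^{-1/2}$ times an explicit packing quantity, up to constant factors in the error and in $n$. The lower bound places no restriction on the parameters of the network. On every convex body we also show that a slowly varying weight preserves the classical rate if and only if one explicit integral is finite. On the ball this gives weights smaller than all the power weights that preserve the rate, and it shows that a logarithmic loss at the critical power is unavoidable.
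\end{abstract}

\noindent\textbf{Keywords---}Shallow networks, weighted variation spaces, lower bounds, convex bodies.

\section{Introduction}

Networks with one hidden layer are the simplest neural networks, and a basic task of approximation theory is to say which functions on a domain $\Omega\subset\R^d$ they approximate at a given rate. The standard sufficient condition is membership in the variation space. If $f$ is a superposition of neurons $(\xi\cdot x-t)_+$, $|\xi|=1$, with absolutely summable coefficients, then $n$ neurons approximate $f$ in $L_2(\Omega)$ with error $O(n^{-\frac12-\frac3{2d}})$. We call this the \emph{classical rate}.

DeVore, Nowak, Parhi and Siegel \cite{DNPS} discovered that this condition is wasteful near the boundary. Their main theorem says that on the unit ball the classical rate survives if the coefficients are only summable against the weight $(1-t)^{\frac12+\frac d4}$. Yang and Shi \cite{YS} have since raised the power to any number below $\frac12+\frac d4+\frac3{4d}$, as part of a study of power weights on convex bodies. These results lead to two questions. What is the approximation error for a general weight? Exactly which weights preserve the classical rate?

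Our first result answers the first question on the ball and the cube, which are the domains of \cite{DNPS}, and more generally on all positively curved bodies and all polytopes. Define the distance between two hyperplanes as the volume of the part of $\Omega$ between them. The error is then determined by how far apart $n$ hyperplanes can be placed, relative to their weights. The weight may be any positive function, and the constants do not depend on it. On other convex bodies the upper bound is the same, but our lower bound loses a factor $n^{\eta}$, with $\eta>0$ arbitrarily small.

Our second result answers the second question for slowly varying weights, on every convex body and without any loss. Let $a(\xi,t)$ be the area of the section of $\Omega$ by the hyperplane $\xi\cdot x=t$. Then $w$ preserves the classical rate if and only if
\[
a^{\frac12+\frac3{2d}}\big/\,w\ \in\ L_{2d/3}(d\xi\,dt).
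\]
On the ball, for example, the weight $(1-t)^{\frac12+\frac d4+\frac3{4d}}\big(\log\frac4{1-t}\big)^\nu$ preserves it exactly when $\nu>\frac3{2d}$. Both results are proved for all ReLU$^k$ activations.

Most of the work goes into the lower bounds. A competing network may use huge coefficients on nearly coincident neurons, and the usual counting arguments for such networks lose a logarithm. That loss would hide the thresholds we are looking for. We instead construct test functions that annihilate every neuron of the competing network.

We fix notation in \S\ref{S:setting} and review earlier results in \S\ref{S:known}. The geometry is developed in \S\ref{S:geometry}. The main theorem is stated and proved in \S\ref{S:main}, and \S\ref{S:criterion} derives the integral criterion and its consequences for the ball and the cube. One computational lemma is proved in the Appendix.

\section{Approximation by shallow ReLU$^k$ networks}\label{S:setting}

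Fix integers $d\ge2$ and $k\ge1$, and put
\[
s:=\frac{2d}{2k+1},\qquad \alpha:=\frac12+\frac1s=\frac12+\frac{2k+1}{2d}.
\]
Throughout, $\Omega\subset\R^d$ is a compact convex set with nonempty interior. We call it \emph{positively curved} if its boundary is $C^2$ with positive principal curvatures. We write $B^d$ for the closed unit ball, $\|\cdot\|$ for the norm of $L_2(\Omega)$, and $\Pi_k$ for the polynomials of degree at most $k$. The constants $c,C>0$, and those implicit in $\approx$, depend only on $d$ and $k$ unless we say otherwise.

The \emph{atoms} are the functions
\[
\phi(x;\xi,t):=(\xi\cdot x-t)_+^k,\qquad \xi\in S^{d-1},\ t\in\R .
\]
Let $\Sigma_n$ be the set of all linear combinations of $n$ atoms. For a set $U\subset L_2(\Omega)$ let
\[
E_n(U):=\sup_{f\in U}\ \inf_{S\in\Sigma_n}\|f-S\| .
\]

A \emph{cut} is a hyperplane that meets the interior of $\Omega$, and $Z$ is the set of $(\xi,t)$ for which $\{\xi\cdot x=t\}$ is a cut. An atom with $(\xi,t)\notin Z$ agrees on $\Omega$ with an element of $\Pi_k$. Each cut carries two atoms, and they satisfy
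\begin{equation}\label{flip}
\phi(\cdot;\xi,t)+(-1)^k\phi(\cdot;-\xi,-t)\in\Pi_k .
\end{equation}

A \emph{weight} is any function $w:Z\to(0,\infty]$. We also write $w(\phi)$ for $w(\xi,t)$. Let $U_w$ be the closure in $L_2(\Omega)$ of the set of finite sums
\begin{equation}\label{sums}
\sum_j c_j\frac{\phi_j}{w(\phi_j)},\qquad \sum_j|c_j|\le1 .
\end{equation}
For the admissible weights of \cite{DNPS}, this is the unit ball of the weighted variation space $\cV_w(\Omega)$. We do not need admissibility, so $U_w$ may be unbounded and $E_n(U_w)$ may be infinite. The value $w=\infty$ removes an atom, so arbitrary subdictionaries are included.

\section{Known results for variation model classes}\label{S:known}

Maurey's sampling argument \cite{Pisier,Barron} gives the rate $n^{-1/2}$ for any bounded dictionary. For $w\equiv1$, work of Makovoz \cite{Makovoz}, Bach \cite{Bach} and others led to the bound $E_n(U_w)\le C_\Omega n^{-\alpha}$ of Siegel and Xu \cite{SX}. Siegel \cite{Siegel} proved the same bound in the uniform norm. For unrestricted coefficients he records the lower bound $c_\Omega(n\log n)^{-\alpha}$, which comes from VC dimension.

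Now let $\Omega=B^d$ and $w=(1-t)^b$, and put
\begin{equation}\label{b01}
b_0:=\frac{d+2k}4+\frac{2k+1}{4d},\qquad b_1:=k+\frac{d+1}4 .
\end{equation}
The weighted atoms are bounded in $L_2$ when $b\le b_1$. Theorem 6.1 of \cite{DNPS} gives the rate $n^{-\alpha}$ for $k=1$ and $b=(d+2)/4$. Li, Shi and Zhou \cite{LSZ} extended it to all $k$, with $b=(d+2k)/4$. For the cube $Q^d=[-1,1]^d$, the weight proposed in \cite{DNPS} is the square root of the area of the section.

The closest work to ours is that of Yang and Shi \cite{YS}. They take $k=1$ and weights equal to the height of a cap times a power of its volume. They prove upper bounds in $L_q$ on all convex bodies, and they find the optimal polynomial exponent of the error on several classes of bodies. For the ball and $q=2$, their upper bounds are constant multiples of
\begin{equation}\label{three}
\begin{cases}
n^{-\alpha},& 0\le b<b_0,\\
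n^{-\alpha}(\log n)^{1/s},& b=b_0,\\
n^{-\frac12-\frac{2(b_1-b)}{d-1}},& b_0<b\le b_1,
\end{cases}
\end{equation}
and they show that these powers of $n$ are optimal. The optimal power does not decide whether the classical rate holds at $b_0$. That \eqref{three} is the exact order of the error will be one special case of our results.

\section{The geometry of hyperplane cuts}\label{S:geometry}

A cut $H$ divides $\Omega$ into two parts $H^\pm$. Let $a(H)$ be the $(d-1)$-dimensional measure of $H\cap\Omega$, and put
\[
v(H):=\min_\pm|H^\pm|,\qquad \rho(H,G):=\min_\pm|H^+\triangle\, G^\pm| .
\]
Then $\rho$ is a metric on the set of cuts, and $|v(H)-v(G)|\le\rho(H,G)$. Let $h(H)$ be the distance from $H$ to the nearer of the two parallel supporting hyperplanes of $\Omega$. The \emph{cap} $\Gamma_H$ is the closed part of $\Omega$ on that side, with ties broken arbitrarily.

In view of \eqref{flip}, we let $w(H)$ be the smaller of the weights of the two atoms of $H$. We put
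\[
\omega(H):=a(H)^k\,w(H).
\]
In a finite family of distinct cuts, the \emph{isolation} of $H_i$ is
\[
r_i:=\min\Big\{v(H_i),\ \min_{j\ne i}\rho(H_i,H_j)\Big\}.
\]
The quantity that will govern the approximation error is
\begin{equation}\label{gamma}
\gamma_n(w):=\sup_{H_1,\dots,H_n}\ \min_{1\le i\le n}\ \frac{r_i^{\,k+1/2}}{\omega(H_i)} ,
\end{equation}
where the supremum is over all families of $n$ distinct cuts.

If $\phi$ is an atom of $H$, we call $\psi=a(H)^k\phi$ a \emph{normalized atom}. Let $\mu$ be the measure on cuts induced by $a^{d+1}\,d\xi\,dt$ on $Z$. Suppose that we replace $\Omega$ and its cuts by their preimages under an affine bijection $T$, and write $\xi\cdot Tx-t=\nu(\xi'\cdot x-t')$ with $|\xi'|=1$ and $\nu>0$. Then
\[
a'=\nu a/|\det T|,\qquad h'=h/\nu,\qquad d\xi'dt'=|\det T|\,\nu^{-d-1}d\xi\,dt .
\]
Consequently
\begin{equation}\label{affine}
(v',\rho',a'h')=\frac{(v,\rho,ah)}{|\det T|},\qquad \mu'=\frac{\mu}{|\det T|^d},\qquad \psi'=\frac{\psi\circ T}{|\det T|^k}.
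\end{equation}
We may therefore study each cut in coordinates adapted to it.

\begin{lemma}\label{L:coord}
There is $\delta_0=\delta_0(d)\in(0,\frac14]$ with the following property. For every cut $H$ there are affine coordinates, called $H$-coordinates, in which $H=\{x_d=0\}$ and the following hold, all quantities being computed in these coordinates.

{\rm(i)} $2B^d\subset\Omega\subset\{x:\ x_d\le4,\ |x|\le C(1+|x_d|)\}$, $h(H)=4$, and $\Gamma_H=\Omega\cap\{x_d\ge0\}$. In particular, $\Gamma_H\subset CB^d$ and $v(H)\approx1$.

{\rm(ii)} Let $\rho(G,H)\le\delta_0v(H)$. Then $G$ meets $\frac12B^d$ and $a(G)\approx1$. If $G$ has parameters $(\xi,t)$, and $G'$ is any cut, with parameters $(\xi',t')$, then
\begin{equation}\label{compare}
\min\{1,\rho(G,G')\}\approx\min\big\{1,\ \min_\pm|(\xi,t)\pm(\xi',t')|\big\}.
\end{equation}

{\rm(iii)} For such $G$, and each atom $\ell_+^k$ of $H$, one of the parts $G^\pm$ satisfies $\|\ell_+^k-\ell^k\chi_{G^\pm}\|\le C\rho(G,H)^{k+1/2}$.
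\end{lemma}

\begin{proof}
Choose $p_\pm\in\Omega$ on opposite sides of $H$ and at distance $h(H)$ from it, with $p_+\in\Gamma_H$. Their midpoint $p_0$ lies in $H\cap\Omega$. By John's theorem, $y+E\subset H\cap\Omega\subset y+dE$ for a point $y$ and a centered $(d-1)$-dimensional ellipsoid $E$. Take coordinates with origin $(y+p_0)/2$ in which $E=4B^{d-1}\times\{0\}$ and $p_+-p_0=4e_d$. Then $x_d\le4$ on $\Omega$, and
\[
\Omega\supset\tfrac12(y+E)+\tfrac12[p_-,p_+]\supset2B^d .
\]
If $x=(x',x_d)\in\Omega$, the segment from $x$ to one of $\pm e_d$ meets $H$ at $(x'/(1+|x_d|),0)$. Since $H\cap\Omega\subset 8dB^d$, this proves (i).

If $G$ meets $B^d$, then $\Omega$ contains a unit ball centered on $G$. Counting only the volume inside this ball shows that the left side of \eqref{compare} is at least $c$ times the right side. We first apply this to $H$. It shows that a cut with $\rho(G,H)\le\delta_0v(H)$ has parameters within $C\delta_0$ of $\pm(e_d,0)$, and so meets $\frac12B^d$.

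Conversely, let $\ell=\xi\cdot x-t$ and $\ell'=\xi'\cdot x-t'$ have parameters within a small constant $c_1$ of $(e_d,0)$, and at distance $\e$ from each other. Suppose that $x\in\Omega$ and $\ell(x)\ell'(x)\le0$. Some convex combination of $\ell$ and $\ell'$ vanishes at $x$, so $|x_d|\le c_1(1+|x|)$. For small $c_1$, (i) then gives $|x|\le C$. Hence $|\ell(x)|\le|\ell(x)-\ell'(x)|\le C\e$, and the set of such $x$ has volume at most $C\e$. This gives the other half of \eqref{compare}, and also (iii). Taking $\ell'=\ell$ shows that $G\cap\Omega\subset CB^d$, so $a(G)\approx1$.
\end{proof}

Let $M_H\subset\Omega$ be the ellipsoid that becomes $B^d$ in $H$-coordinates. For affine $\ell$ put $\|\ell\|_H:=\max_{M_H}|\ell|$. Let $X_G$ be the space of functions that belong to $\Pi_k$ on each of $G^+$ and $G^-$. A family of cuts is \emph{$\delta$-separated} if $\rho(H,G)\ge\delta\min\{v(H),v(G)\}$ for any two distinct members.

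\begin{lemma}\label{L:geom}
In the original coordinates, the following hold for every cut $H$.

{\rm(i)} $|M_H|\approx v(H)\approx a(H)h(H)$, and $\|\ell\|_H\approx\max_{\Gamma_H}|\ell|$ for affine $\ell$.

{\rm(ii)} Each normalized atom $\psi$ of $H$ satisfies, in $L_2(\Omega)$ and for every cut $G$,
\[
\dist(\psi,\Pi_k)\le Cv(H)^{k+1/2},\qquad \dist(\psi,X_G)\le C\rho(H,G)^{k+1/2}.
\]

{\rm(iii)} $\mu\{G:\rho(G,H)<r\}\approx r^d$ for $0<r\le\delta_0v(H)$.

{\rm(iv)} If $\cN$ is $\delta$-separated, no point lies in more than $C_\delta$ of the ellipsoids $M_G$, $G\in\cN$.

{\rm(v)} With constants that depend on $\Omega$: the ellipsoid $M_H$ contains a concentric ball of radius $ch(H)$; we have $\dist(M_H,\partial\Omega)\ge ch(H)$ and $a(H)\ge ch(H)^{d-1}$; and if $\rho(G,H)\le\delta_0v(H)/2$, then $h(G)\approx h(H)$ and $a(G)\approx a(H)$.
\end{lemma}

\begin{proof}
Parts (i) and (iii) follow from Lemma \ref{L:coord} and \eqref{affine}. So does the first bound in (ii), because by \eqref{flip} we may take the atom supported on $\Gamma_H$. The second bound is Lemma \ref{L:coord}(iii) if $\rho(H,G)\le\delta_0v(H)$. Otherwise it follows from the first, since $\Pi_k\subset X_G$.

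Part (iv) is a form of the standard overlap property of the Macbeath regions $M(x):=\Omega\cap(2x-\Omega)$; see \cite{ELR,BaL}. If $x\in M_G$, then Lemma \ref{L:coord}(i) gives $x+B^d\subset M(x)\subset CB^d$ in $G$-coordinates. Hence, in any coordinates,
\[
v(G)\approx|M(x)|,\qquad \Gamma_G\subset x+C(M(x)-x).
\]
Work in the coordinates of one cut $G\in\cN$ with $x\in M_G$. Then all such cuts have $v(G)\approx1$ and $\Gamma_G\subset CB^d$. For two of them, $|\Gamma_G\triangle\Gamma_{G'}|$ is at most $C$ times the distance between the parameters of the two half-spaces. These parameters therefore form a bounded set with mutual distances at least $c\delta$, which proves (iv).

For (v), the cap $\Gamma_H$ contains a homothetic copy of $\Omega$ with ratio $h(H)/\operatorname{diam}\Omega$, and it lies in a fixed dilate of $M_H$. So $M_H$ contains a ball of radius $ch(H)$, and by symmetry a concentric one. The next two claims follow because $M_H$ is centered on $H$ and its double lies in $\Omega$. Finally, $G$ meets $M_H$, so $h(G)\ge ch(H)$. The roles of $G$ and $H$ can be exchanged, and (i) then compares the areas.
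\end{proof}

\section{Approximation in $L_2(\Omega)$ with an arbitrary weight}\label{S:main}

Put $L:=4\dim\Pi_k+2$. The following is our main result.

\begin{theorem}\label{T:main}
Let $\Omega$ be a convex body, let $w$ be any weight, and let $n\ge1$. Then
\begin{equation}\label{upper}
E_{Ln}(U_w)\le C\,n^{-1/2}\gamma_n(w).
\end{equation}
If $\Omega$ is positively curved or a polytope, in particular if it is $B^d$ or $Q^d$, then
\begin{equation}\label{lower}
E_n(U_w)\ge c_\Omega\, n^{-1/2}\gamma_{2n}(w).
\end{equation}
For every $\Omega$ and every $\eta>0$ we have $E_n(U_w)\ge c_\eta\, n^{-1/2-\eta}\gamma_{2n}(w)$. None of the constants depends on $w$.
\end{theorem}

The lower bounds come from the next theorem. It says that a network cannot be small if a fixed fraction of its neurons are isolated and have large coefficients. Nothing is assumed about the other neurons. This differs from the Gram matrix bound of \cite{LSZ}, which requires every hyperplane to pass through a ball of a fixed radius that all the others miss.

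\begin{theorem}\label{T:inverse}
Let $\eta>0$, or let $\eta=0$ and $\Omega$ be positively curved or a polytope. Let $H_1,\dots,H_m$ be distinct cuts with isolations $r_i$ and normalized atoms $\psi_i$, and put $\tilde r_i:=\min\{r_i,m^{-\eta}v(H_i)\}$. Suppose that
\[
f=p+\sum_{i=1}^mc_i\psi_i,\qquad p\in\Pi_k,
\]
and that $|c_i|\,\tilde r_i^{\,k+1/2}\ge\tau$ for at least $m/3$ indices. Then $\|f\|\ge c\,\tau\sqrt m$. Besides $d$ and $k$, the constant depends only on $\eta$ in the first case and only on $\Omega$ in the second.
\end{theorem}

\subsection{The proof of Theorem \ref{T:inverse}}

We will localize to the ellipsoids $M_H$, so we begin with atoms on $B^d$. Let $D$ be the even number in $\{d,d+1\}$ and regard $\R^d$ as a subspace of $\R^D$. Put
\[
\LL:=\{e^{i\theta}\xi:\ \theta\in\R,\ \xi\in S^{D-1}\},\qquad
\widehat\LL:=\{\zeta\xi:\ \zeta\in\C,\ |\zeta|\le1,\ \xi\in S^{D-1}\}.
\]
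The set $\LL$, known as the Lie sphere, is a compact connected $D$-dimensional submanifold of $\C^D$. For $0<\theta<\pi$ we represent the atom $\phi(\cdot;\xi,\cos\theta)$ by the point $z=e^{i\theta}\xi$, and denote it by $\phi_z$. The other atom of the same cut is $\phi_{\bar z}$. Since $|z-z'|^2=2-2\cos(\theta-\theta')\,\xi\cdot\xi'$, we have
\begin{equation}\label{param}
|z-z'|\approx|(\xi,t)-(\xi',t')|\quad\text{and}\quad|z-\bar z|\ge1\qquad\text{if }|t|\le\tfrac12,
\end{equation}
where $t=\cos\theta$ and $t'=\cos\theta'$.

Let $\cH$ be the algebra of functions holomorphic near $\widehat\LL$. Put $\Lambda:=D/2+k+1$ and $J:=4\Lambda$. For $0<\e\le\frac12$ let
\[
\|F\|_\e:=\max_{|\beta|\le J}\ \e^{|\beta|}\max_\LL|\partial^\beta F| .
\]
We call $F\in\cH$ a \emph{$K$-multiplier at $(z,\e)$} if $\|F\|_\e\le K$ and $|F(z)|\ge1/K$. Such a function is Lipschitz on $\LL$ with constant $CK/\e$. A product of two multipliers is again one, with a larger constant.

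The basic example is a peak function. For $y\in\LL$, and with the bilinear dot product, define
\[
\Delta(z):=(y-(1-\e)z)\cdot(y-(1-\e)z),\qquad q_{y}(z)=q_{y,\e}(z):=\frac{\e^2\,y\cdot y}{\Delta(z)} .
\]
If $y=e^{i\theta_0}\xi_0$, $z=\zeta e^{i\theta_0}\xi$ and $\xi\cdot\xi_0=\cos\varphi$, then
\begin{equation}\label{factor}
q_y(z)=\frac{\e}{1-(1-\e)\zeta e^{i\varphi}}\cdot\frac{\e}{1-(1-\e)\zeta e^{-i\varphi}} .
\end{equation}
Hence $q_y\in\cH$, $q_y(y)=1$, and $|q_y|\le1$ on $\widehat\LL$. Moreover, for $z\in\LL$ and $|\beta|\le J$,
\begin{equation}\label{peak}
|q_y(z)|\le\big(1+|z-y|^2/\e^2\big)^{-1/2},\qquad|\partial^\beta q_y(z)|\le C\e^{-|\beta|}|q_y(z)| .
\end{equation}
For the first bound, apply $|1-(1-\e)e^{iu}|^2\ge\e^2+1-\cos u$ to both factors in \eqref{factor}. The two terms $1-\cos u$ add up to $|z-y|^2$. The first bound in turn shows that $|\nabla\Delta|\le2(\e+|z-y|)\le C|\Delta|/\e$, and that the constant second derivatives of $\Delta$ are at most $2|\Delta|/\e^2$ in modulus. This gives the second bound.

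Multipliers are useful because of the following lemma, whose proof is in the Appendix.

\begin{lemma}\label{L:local}
Let $\cZ\subset\LL$ represent both atoms of each of finitely many cuts of $B^d$. Let $f=p+\sum_yc_y\phi_y$, where $p\in\Pi_k$ and the sum contains one atom of each cut. Let $z_1,z_2,\dots$ be distinct points occurring in this sum whose cuts meet $\frac12B^d$, and let $0<\e_i\le\min\{\frac12,\dist(z_i,\cZ\setminus\{z_i\})\}$. Suppose that for each $i$ some $K$-multiplier at $(z_i,\e_i)$ vanishes on $\cZ\setminus\{z_i\}$. Then
\[
\sum_ic_{z_i}^2\,\e_i^{2k+1}\le C_K\|f\|_{L_2(B^d)}^2 .
\]
\end{lemma}

We produce the required zeros with a product of Blaschke type. The constant in the next lemma does not depend on the number of zeros or on their mutual distances.

\begin{lemma}\label{L:zeros}
Let $A\ge2$ be an integer, let $z_0\in\LL$, and let $Y\subset\LL$ be finite with $\dist(z_0,Y)\ge\e$. Suppose that a $K$-multiplier $F$ at $(z_0,\e)$ satisfies $\sum_{y\in Y}|F(y)|^A\le K$. Then some $K'$-multiplier at $(z_0,\e)$ vanishes on $Y$, where $K'$ depends only on $K,A,d,k$.
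\end{lemma}

\begin{proof}
Constants here may depend on $K$ and $A$. Our function will be divisible by $F$, so we may discard the zeros of $F$ from $Y$. Put
\[
u_y:=|F(y)|^A>0,\qquad B_y:=\frac{1-q_y}{1+u_y-q_y}=1-\frac{u_y}{1+u_y-q_y}.
\]
Since $\operatorname{Re}(1-q_y)\ge0$ on $\widehat\LL$, we have $B_y\in\cH$ and $|B_y|\le1$ there. Also $B_y(y)=0$.

For $z\in\LL$ we have $|F(z)|\le|F(y)|+C\min\{1,|z-y|/\e\}$. Together with \eqref{peak}, this gives
\[
|1+u_y-q_y(z)|\ge u_y+c\min\{1,|z-y|/\e\}^2\ge c|F(z)|^A .
\]
Therefore, at the points of $\LL$ where $F\ne0$,
\[
|\partial^\beta B_y|\le Cu_y\,\e^{-|\beta|}|F|^{-2A|\beta|},\qquad1\le|\beta|\le J .
\]
Apply the Leibniz rule to $\prod_yB_y$, bound each undifferentiated factor by $1$, and use $\sum u_y\le K$. The result is
\[
\Big|\partial^\beta\prod_yB_y\Big|\le C\e^{-|\beta|}|F|^{-2AJ},\qquad|\beta|\le J.
\]
Hence $\tilde F:=F^{(2A+1)J}\prod_yB_y$ satisfies $\|\tilde F\|_\e\le C$, and it vanishes on $Y$. Finally, $|1-q_y(z_0)|\ge c$, so $|B_y(z_0)|^{-1}\le1+Cu_y$. Thus $|\tilde F(z_0)|\ge c$.
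\end{proof}

Two things could prevent us from applying Lemma \ref{L:zeros}. First, a large cluster of cuts may be close to many isolated cuts, each at a different scale. We handle this by placing one preliminary zero in each cluster. The zeros are chosen by the heavy-path rule familiar from data structures \cite{ST}.

\begin{lemma}\label{L:tree}
Let $\cZ_0$ be a finite subset of $\C^D=\R^{2D}$. In each half-open dyadic cube $R$ that meets $\cZ_0$ one can choose $y_R\in R\cap\cZ_0$ so that the numbers
\[
\sigma(R):=\frac1{\side(R)}\Big(\sum_{y\in R\cap\cZ_0}|y-y_R|^2\Big)^{1/2}
\]
satisfy $\sum_R\sigma(R)\le C\,\#\cZ_0$. The sum is over cubes of all sizes.
\end{lemma}

\begin{proof}
Let $m(R):=\#(R\cap\cZ_0)$. For each $R$ with $m(R)>0$, call one child with the largest value of $m$ \emph{heavy}, and call the other children that meet $\cZ_0$ \emph{light}. Following heavy children from $R$ leads to a single point, which we take as $y_R$. Every other point of $R\cap\cZ_0$ lies in a light cube $R'\subset R$ whose parent contains $y_R$. Hence
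\[
\sigma(R)\le C\sum_{R'\subset R\text{ light}}\frac{\side(R')}{\side(R)}\,m(R')^{1/2},
\qquad\text{so}\qquad
\sum_R\sigma(R)\le C\sum_{R'\text{ light}}m(R')^{1/2}.
\]
The parent of a light cube $R'$ contains at least $2m(R')$ points. So the light cubes with $2^j\le m(R')<2^{j+1}$ are disjoint, and there are at most $2^{-j}\#\cZ_0$ of them. Summing over $j\ge0$ completes the proof.
\end{proof}

Second, one hyperplane may cross many of the ellipsoids $M_H$. The next lemma gives polynomials that are small at most of these crossings. It is the only place where the shape of $\Omega$ matters.

\begin{lemma}\label{L:poly}
Let $\Omega$ be positively curved or a polytope, and let the constants depend on $\Omega$. For each cut $H$ there is a homogeneous polynomial $\Phi_H$, of degree at most $C$, on the space of affine functions, with the following properties. Put $\pi_H(\ell):=|\Phi_H(\ell/\|\ell\|_H)|$ for $\ell\neq0$, and write $\pi_H(G):=\pi_H(\ell)$ if $G=\{\ell=0\}$. Then $\pi_H\le C$ and $\pi_H(H)\ge c$. For every $\delta$-separated family $\cN$ and every cut $G$,
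\begin{equation}\label{crossing}
\sum_{H\in\cN:\ G\cap M_H\ne\emptyset}\pi_H(G)^{d+1}\le C_\delta .
\end{equation}
\end{lemma}

\begin{proof}
Write $h=h(H)$, and let $\ell_H=\xi_H\cdot x-t_H$ vanish on $H$ and be nonnegative on $\Gamma_H$.

\emph{Positively curved bodies.} Let $p(\xi)$ be the boundary point with outer normal $\xi$. The map $p$ is Lipschitz. At each boundary point, $\Omega$ has an inner and an outer tangent ball of fixed radii. It follows that
\begin{equation}\label{depth}
\xi\cdot(p(\xi)-x)\approx|x-p(\xi)|^2+\dist(x,\partial\Omega),\qquad x\in\Omega .
\end{equation}
Indeed, the lower bound uses the outer ball. For the upper bound, the boundary point nearest to $x$ is not in the interior of the inner ball at $p(\xi)$. The two balls also show that a cap of height $h$ has volume $\approx h^{(d+1)/2}$ and contains a disc of radius $c\sqrt h$ parallel to its base.

Take $\Phi_H(\ell):=h\,\xi_H\cdot\nabla\ell$. By Lemma \ref{L:geom}(i) and (v), $\pi_H\le C$ and $\pi_H(H)\ge c$. If $G=\{\xi\cdot x=t\}$ makes the angle $\varphi$ with $H$, then $\|\xi\cdot x-t\|_H\ge c(h+\sqrt h\sin\varphi)$. Thus
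\[
\pi_H(G)^2\le \frac{Ch}{h+\sin^2\varphi}.
\]
By \eqref{depth} and Lemma \ref{L:geom}(v), all $x\in M_H$ satisfy $|x-p(\xi_H)|\le C\sqrt h$ and $\dist(x,\partial\Omega)\approx h$. Suppose that one such $x$ lies on $G$, and put $g:=h(G)$. Then \eqref{depth} gives $g\approx h+\min_\pm|x-p(\pm\xi)|^2$, so
\[
ch\le g\le C(h+\sin^2\varphi).
\]
Hence $\pi_H(G)^{d+1}\le C(h/g)^{(d+1)/2}\le C|M_H|\,g^{-(d+1)/2}$. By \eqref{depth} again, all of $M_H$ lies in the cap of height $Cg$ that has the same top point as $\Gamma_G$. This cap has volume at most $Cg^{(d+1)/2}$, so Lemma \ref{L:geom}(iv) gives \eqref{crossing}.

\emph{Polytopes.} Let $p$ be a vertex with $\ell_H(p)=h$. For each other vertex $u$ put
\[
\lambda_u:=\min\{1,\ h/(\ell_H(p)-\ell_H(u))\},
\]
with $h/0=\infty$. The cap $\Gamma_H$ contains $p$ and the points $p+\lambda_u(u-p)$, and it is contained in $p+\sum_u[0,\lambda_u](u-p)$. Hence
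\begin{equation}\label{polynorm}
\|\ell\|_H\approx|\ell(p)|+\sum_u\lambda_u|\ell(u)-\ell(p)| .
\end{equation}
Let $V:=\{u:\lambda_u<1\}$ and
\[
\Phi_H(\ell):=\ell(p)\prod_{u\in V}\lambda_u(\ell(u)-\ell(p)).
\]
Then $\pi_H\le C$. Every factor has modulus $h$ when $\ell=\ell_H$, so $\pi_H(H)\ge c$.

Define the \emph{type} of $H$ to consist of $p$, $V$ and the integers $\lfloor\log_2\lambda_u\rfloor$, $u\in V$. Two cuts of one type have equivalent norms \eqref{polynorm}, so each of their ellipsoids lies in a fixed dilate of the other. By Lemma \ref{L:geom}(iv), $\cN$ has at most $C_\delta$ members of each type.

Fix $p$, $V$ and $G=\{\ell=0\}$. We may assume that $\ell(p)\ne0$, since otherwise $\pi_H(G)=0$. With $y_u:=\lambda_u|\ell(u)-\ell(p)|/|\ell(p)|$, we get
\[
\pi_H(G)\le C\prod_{u\in V}y_u(1+y_u)^{-1-1/\#V}.
\]
The sum of each factor over the dyadic classes of $\lambda_u$ is at most $C$. There are finitely many choices of $p$ and $V$, so \eqref{crossing} follows.
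\end{proof}

\begin{proof}[Proof of Theorem \ref{T:inverse}]
Fix an integer $A\ge4D+2$, with $A\ge1/\eta$ if $\eta>0$. Fix $\delta\le\delta_0/8$, as small as required in Step 1. Constants may depend on $A$ and $\delta$, and on $\Omega$ if $\eta=0$. Let $\cN$ be a maximal $\delta$-separated subfamily of $\{H_1,\dots,H_m\}$. Assign each index $i$ to one $H\in\cN$ with $\rho(H_i,H)<\delta v(H)$, and write $i\to H$.

\emph{Step 1: localization.} Fix $H\in\cN$ and represent atoms by points of $\LL$ using $H$-coordinates. Let $\cZ$ represent both atoms of each $H_j$ that meets the interior of $M_H$. The remaining $\psi_j$ are polynomials on $M_H$. Let $\cZ_0=\cZ_0(H)\subset\cZ$ come from the cuts with $\rho(H_j,H)<2\delta v(H)$.

For $i\to H$, let $z_i$ represent the atom of which $\psi_i$ is a multiple. By \eqref{compare} and \eqref{param}, a point $y\in\cZ$ that comes from $H_j$ satisfies
\begin{equation}\label{far}
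|y-z_i|\ge c\min\{1,\rho(H_j,H_i)/v(H)\}.
\end{equation}
Also $|\bar z_i-z_i|\ge1$ and $v(H_i)\le2v(H)$. We can therefore choose a power of two $\e_i\approx\tilde r_i/v(H)$ with
\[
\e_i\le\min\{\tfrac12,\ m^{-\eta},\ \dist(z_i,\cZ\setminus\{z_i\})\}.
\]

If $\eta>0$, put $\Psi_H:=1$. If $\eta=0$, let $\Psi_H(z)$ be the value of $\Phi_H$ at the complex affine function that is given in $H$-coordinates by
\[
x\mapsto z\cdot x-\tfrac12(1+z\cdot z),\qquad x\in\R^d .
\]
At $z=e^{i\theta}\xi$ this function is $e^{i\theta}(\xi\cdot x-\cos\theta)$. Thus $\Psi_H$ is a polynomial with bounded degree and coefficients, and $|\Psi_H(y)|\approx\pi_H(H_j)$ if $y\in\cZ$ comes from $H_j$. The point $z_i$ is within $C\delta$ of a point that represents $H$. None of these constants depends on $\delta$, so we can fix $\delta$ small enough that $|\Psi_H(z_i)|\ge c$ for all $i\to H$.

We also note that
\begin{equation}\label{near}
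\sum_{H\in\cN}\#\cZ_0(H)\le Cm .
\end{equation}
Indeed, fix $j$ and put $r:=\delta v(H_j)$. The cuts $H\in\cN$ with $\rho(H_j,H)<2\delta v(H)$ satisfy $v(H_j)/2\le v(H)\le2v(H_j)$. The open $\rho$-balls of radius $r/4$ about them are disjoint and lie within $5r$ of $H_j$. By Lemma \ref{L:geom}(iii) there are at most $C$ of them.

\emph{Step 2: construction of multipliers.} Apply Lemma \ref{L:tree} to $\cZ_0$. For $i\to H$ write $q_i:=q_{z_i,\e_i}$ and $\Theta_i(y):=(1+|y-z_i|/\e_i)^{-1}$, so that $|q_i|\le C\Theta_i$. The set
\[
Y_i:=\{y_R:\side(R)=\e_i\}\setminus\{z_i\}
\]
has at most one point in each dyadic cube of side $\e_i$. Hence $\sum_{y\in Y_i}|q_i(y)|^A\le C$. Lemma \ref{L:zeros} gives a $C$-multiplier $F_i^0$ at $(z_i,\e_i)$ that vanishes on $Y_i$. Put
\[
F_i:=q_i\,F_i^0\,\Psi_H .
\]
This is again a $C$-multiplier at $(z_i,\e_i)$.

Let $y\in\cZ_0\setminus\{z_i\}$ lie in the cube $R$ of side $\e_i$. Then $|q_i(y)|\le C\Theta_i(y_R)$ and $|F_i^0(y)|\le C|y-y_R|/\e_i$. The latter is the Lipschitz bound if $y_R\ne z_i$, and it follows from $|y-z_i|\ge\e_i$ if $y_R=z_i$. For $y\in\cZ\setminus\cZ_0$, inequality \eqref{far} gives $|q_i(y)|\le C\e_i$. Altogether,
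\begin{equation}\label{sumF}
\sum_{y\in\cZ\setminus\{z_i\}}|F_i(y)|^A\le C(S_i^2+S_i'),
\end{equation}
where
\[
S_i:=\sum_{\side(R)=\e_i}\Theta_i(y_R)^{A/2}\sigma(R),\qquad S_i':=\e_i^A\sum_{y\in\cZ}|\Psi_H(y)|^A .
\]

\emph{Step 3: averaging.} For a fixed cube $R$, the points $z_i$ with $i\to H$ and $\e_i=\side(R)$ are at least $\side(R)$ apart. Since $A/2>2D$, the sum of $\Theta_i(y_R)^{A/2}$ over these $i$ is at most $C$. Lemma \ref{L:tree} and \eqref{near} now give $\sum_{i=1}^mS_i\le Cm$.

If $\eta>0$, then $S_i'\le2m\cdot m^{-\eta A}\le2$. If $\eta=0$, we use that the open balls of radii $\e_i/2$ about the points $z_i$, $i\to H$, are disjoint. This gives $\sum_{i\to H}\e_i^A\le C$, and then \eqref{crossing} gives $\sum_{i=1}^mS_i'\le Cm$.

In both cases, $S_i+S_i'\le C$ for all but $m/6$ of the indices. Call these indices \emph{good}. By \eqref{sumF} and Lemma \ref{L:zeros}, each good $i\to H$ has a $C$-multiplier at $(z_i,\e_i)$ that vanishes on $\cZ\setminus\{z_i\}$.

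By \eqref{affine} and Lemma \ref{L:coord}(ii), the coefficient of $\phi_{z_i}$ in $f$, written in $H$-coordinates, has modulus $\approx|c_i|v(H)^k$. Apply Lemma \ref{L:local} and return to the original coordinates. We obtain
\[
\sum_{\text{good }i\to H}c_i^2\,\tilde r_i^{\,2k+1}\le C\|f\|_{L_2(M_H)}^2 .
\]
Sum over $H\in\cN$ and use Lemma \ref{L:geom}(iv). At least $m/6$ terms on the left are at least $\tau^2$, so $m\tau^2\le C\|f\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}

\emph{The upper bound.} We combine a greedy covering with stratified sampling \cite{Makovoz}. The samples are chosen to preserve a linear part exactly, an idea of Bourgain and Lindenstrauss \cite{BoL}.

Assume that $\gamma_n(w)<\infty$ and fix $\tau>\gamma_n(w)$. It suffices to treat a finite sum $f$ as in \eqref{sums}, with finite weights and nonzero $c_j$. Let $H_j$ be the cut of $\phi_j$, and put $f_j:=\operatorname{sign}(c_j)\phi_j/w(\phi_j)$. Define
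\begin{equation}\label{radius}
\varrho_\tau(H):=(\tau\,\omega(H))^{2/(2k+1)} .
\end{equation}

The indices with $v(H_j)<\varrho_\tau(H_j)$ form one group, to which we attach the space $\Pi_k$. Go through the other indices in order of increasing $\varrho_\tau(H_j)$. If $\rho(H_j,G)<\varrho_\tau(H_j)$ for a previously selected cut $G$, put $j$ in the group of one such $G$. Otherwise select $H_j$, and let $j$ start a new group with the space $X_{H_j}$.

In the selected family, each cut $G$ has isolation at least $\varrho_\tau(G)$. Since $\tau>\gamma_n(w)$, fewer than $n$ cuts are selected, so there are at most $n$ groups. By Lemma \ref{L:geom}(ii), $f_j=g_j+e_j$, where $g_j$ lies in the space of its group and $\|e_j\|\le C\tau$.

Let $m_l$ be the sum of the $|c_j|$ over the $l$th group. Consider the polytope of probability vectors $(\lambda_j)$ on this group that satisfy
\[
\sum_j\lambda_jg_j=\sum_j\frac{|c_j|}{m_l}\,g_j .
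\]
It is cut out of the nonnegative orthant by at most $L/2$ equations, so each vertex has at most $L/2$ nonzero entries. The vector $(|c_j|/m_l)$ is the mean of a random vertex. For this vertex, the function $\sum\lambda_jf_j$ has variance at most $C\tau^2$, because $\sum\lambda_jg_j$ is not random.

Average $n_l:=\lceil nm_l\rceil$ independent copies, multiply by $m_l$, and sum over the groups, sampling them independently. The result $S$ has mean $f$. It lies in $\Sigma_{Ln}$ because $\sum n_l\le2n$, and
\[
\mathbb E\|f-S\|^2\le C\tau^2\sum_l m_l^2/n_l\le C\tau^2/n .
\]
Letting $\tau$ decrease to $\gamma_n(w)$ proves \eqref{upper}.

\emph{The lower bounds.} Let $\eta$ and $\Omega$ be as in Theorem \ref{T:inverse}, and let $\tau>0$. We claim that for distinct cuts $H_1,\dots,H_{2n}$ with isolations $r_i$,
\begin{equation}\label{claim}
\min\{r_i,(3n)^{-\eta}v(H_i)\}\ge\varrho_\tau(H_i)\ \text{ for all }i
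\quad\Longrightarrow\quad E_n(U_w)\ge c\,\tau n^{-1/2}.
\end{equation}

Let $\psi_i$ be the normalized atom of $H_i$ with the smaller weight. Then
\[
f:=\frac1{2n}\sum_{i=1}^{2n}\frac{\psi_i}{\omega(H_i)}\in U_w .
\]
Take any $S\in\Sigma_n$. By \eqref{flip}, $f-S$ has the form required in Theorem \ref{T:inverse}, with $2n\le m\le3n$ distinct cuts. The open $\rho$-balls of radii $r_i/2$ about the $H_i$ are disjoint. So at least $n\ge m/3$ of them contain no cut of $S$. For these $i$, the coefficient of $\psi_i$ in $f-S$ is $1/(2n\,\omega(H_i))$, and the isolation of $H_i$ in the enlarged family is at least $r_i/2$. Theorem \ref{T:inverse} gives $\|f-S\|\ge c(\tau/n)\sqrt m$, which proves \eqref{claim}.

Taking $\eta=0$ and letting $\tau$ increase to $\gamma_{2n}(w)$ gives \eqref{lower}. For $\eta>0$, the minimum in \eqref{claim} is at least $(3n)^{-\eta}r_i$. We then lose a factor $(3n)^{\eta(k+1/2)}$, and renaming $\eta$ gives the last assertion. \qed

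\begin{remark}
As in the upper bounds of \cite{YS}, the network built for \eqref{upper} uses only atoms of the given sum and does not increase the weighted sum of the coefficients. The lower bounds allow all networks. So Theorem \ref{T:main} holds whether or not the approximants are required to lie in $U_w$.
\end{remark}

\section{The weights that preserve the classical rate}\label{S:criterion}

Call a finite measurable weight \emph{slowly varying} if, for some $\kappa\ge2$,
\[
\kappa^{-1}\le\omega(G)/\omega(H)\le\kappa\qquad\text{whenever }\rho(G,H)\le v(H)/\kappa .
\]
By Lemma \ref{L:geom}(v), this holds if $w(H)$ is comparable to a product of powers of $a(H)$, $v(H)$, $h(H)$ and $\log(2+1/h(H))$. For slowly varying weights, $\gamma_n(w)$ can be computed by integration. With $\varrho_\tau$ as in \eqref{radius}, put
\[
N(\tau):=\int_{\{\varrho_\tau\le v\}}\varrho_\tau^{-d}\,d\mu=\tau^{-s}\int_{\{v^{k+1/2}\ge\tau\omega\}}\omega^{-s}\,d\mu,
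\qquad\tau_n:=\inf\{\tau>0:N(\tau)\le n\},
\]
and
\[
I(w):=\Big(\int_Z\Big(\frac{a(\xi,t)^\alpha}{w(\xi,t)}\Big)^{s}\,d\xi\,dt\Big)^{1/s}.
\]
Since $d+1-ks=s\alpha$, we have $I(w)^s\approx\int\omega^{-s}\,d\mu$.

\begin{theorem}\label{T:criterion}
Let $\Omega$ be any convex body and let $w$ be slowly varying. Then
\begin{equation}\label{criterion}
c\,I(w)\le\liminf_{n\to\infty}n^\alpha E_n(U_w)\le\sup_{n\ge L}n^\alpha E_n(U_w)\le C\,I(w),
\end{equation}
with constants depending only on $d,k,\kappa$. In particular, $E_n(U_w)=O(n^{-\alpha})$ if and only if $I(w)<\infty$. The first inequality also holds for every finite continuous weight, with $c=c(d,k)$.

If $w$ is slowly varying and $\Omega$ is positively curved or a polytope, then
\begin{equation}\label{exact}
E_n(U_w)\approx n^{-1/2}\tau_n,\qquad n\ge L,
\end{equation}
with constants depending only on $\Omega,k,\kappa$.
\end{theorem}

\begin{proof}
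Constants may depend on $\kappa$. For $\lambda\ge1$ we have
\begin{equation}\label{scale}
N(\lambda\tau)\le\lambda^{-s}N(\tau).
\end{equation}
In particular, $\tau_{2n}\approx\tau_n$. We first show that $\gamma_n(w)\approx\tau_n$.

Suppose that $\tau<\gamma_n(w)$. There are $n$ cuts with $r_i\ge\varrho_\tau(H_i)$. For small $c$ and $c'$, the $\rho$-balls of radii $c\varrho_\tau(H_i)$ about them are disjoint, and $\varrho_{c'\tau}\le\varrho_\tau(H_i)/2\le v$ on the $i$th ball. By Lemma \ref{L:geom}(iii), each ball contributes at least a constant to $N(c'\tau)$. Now \eqref{scale} gives $\tau_n\ge c\tau$. Hence $\gamma_n(w)\le C\tau_n$.

For the converse we claim that, for any measurable $W\subset\{\kappa\varrho_\tau\le\delta_0v\}$,
\begin{equation}\label{packing}
\int_W\varrho_\tau^{-d}\,d\mu\ge C_1n\quad\Longrightarrow\quad W\text{ contains $n$ cuts with }r_i\ge\varrho_\tau(H_i).
\end{equation}
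Choose cuts in $W$ one at a time, keeping $\rho(H_i,H_j)\ge\max\{\varrho_\tau(H_i),\varrho_\tau(H_j)\}$. Suppose that the process stops before $n$ cuts are chosen. Then each $H\in W$ satisfies $\rho(H,H_i)<\max\{\varrho_\tau(H),\varrho_\tau(H_i)\}$ for some $i$. By slow variation, the two radii differ by a factor of at most $\kappa$. Thus $\rho(H,H_i)<\kappa\varrho_\tau(H_i)$ and $\varrho_\tau(H)\ge\varrho_\tau(H_i)/\kappa$. By Lemma \ref{L:geom}(iii), each $i$ accounts for at most a constant in the integral. This proves \eqref{packing} for large $C_1$.

If $\tau>\gamma_n(w)$, then \eqref{packing} shows that $N(C\tau)\le Cn$. By \eqref{scale}, $\tau_n\le C\gamma_n(w)$.

Theorem \ref{T:main} now gives \eqref{exact}. It also gives the last inequality in \eqref{criterion}, since $N(\tau)\le C\tau^{-s}I(w)^s$ implies $\tau_n\le CI(w)n^{-1/s}$.

It remains to prove the first inequality in \eqref{criterion}. Fix a small $v_0>0$ and let $W:=\{v\ge v_0\}$. This set is compact, and $\omega$ is bounded above and away from zero on it. Put $I_0^s:=\int_W\omega^{-s}\,d\mu$, and define $\tau$ by $\tau^{-s}I_0^s=2C_1n$. Then $\varrho_\tau=O(n^{-1/d})$ uniformly on $W$. For large $n$, \eqref{packing} gives $2n$ cuts in $W$ with $r_i\ge\varrho_\tau(H_i)$, and also $\varrho_\tau(H_i)\le(3n)^{-1/(2d)}v_0$. By \eqref{claim} with $\eta=1/(2d)$,
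\[
E_n(U_w)\ge c\,\tau n^{-1/2}\ge c\,I_0\,n^{-\alpha}.
\]
The constant does not depend on $v_0$, so we may let $v_0\to0$. If $w$ is continuous instead of slowly varying, then $\omega$ is positive and uniformly continuous on $W$. For small $\tau$ the proof of \eqref{packing} works with $\kappa=2$, and the rest is unchanged.
\end{proof}

\begin{remark}
There is no smallest slowly varying weight with the classical rate. Let $I(w)<\infty$, and let $I_j$ be the part of $I(w)^s$ that comes from $2^{-j-1}<v/|\Omega|\le2^{-j}$. Choose $\lambda_j\downarrow0$ with $\lambda_{j+1}\ge\lambda_j/2$ and $\sum\lambda_j^{-s}I_j<\infty$. Multiplying $w$ by $\lambda_j$ on the $j$th of these sets gives a slowly varying weight that still has the classical rate and is $o(w)$ as $v\to0$.
\end{remark}

\subsection{The cases $\Omega=B^d$ and $\Omega=Q^d$}

Recall $b_0$ and $b_1$ from \eqref{b01}. In this subsection, constants may depend on the weight.

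\begin{cor}\label{C:ball}
Let $\Omega=B^d$.

{\rm(i)} Let $w$ be slowly varying, with $w(H)\approx u(h(H))$ for a measurable function $u$. Then $E_n(U_w)=O(n^{-\alpha})$ if and only if
\[
\int_0^1\Big(\frac{h^{b_0}}{u(h)}\Big)^s\,\frac{dh}h<\infty .
\]
For $w=(1-t)^{b_0}\big(\log\frac4{1-t}\big)^\nu$, this holds if and only if $\nu>\frac{2k+1}{2d}$.

{\rm(ii)} For $w=(1-t)^b$ with $0\le b\le b_1$, the error $E_n(U_w)$, $n\ge L$, is bounded above and below by constant multiples of \eqref{three}.
\end{cor}

\begin{proof}
Here $h=1-|t|$, $a\approx h^{(d-1)/2}$ and $v\approx h^{(d+1)/2}$. Thus $a^{s\alpha}\approx h^{sb_0-1}$, and (i) follows from \eqref{criterion}.

In (ii) we have $v^{k+1/2}/\omega\approx h^{b_1-b}$. Up to constant factors in $N$ and in $\tau$,
\[
N(\tau)\approx\tau^{-s}\int_{\{0<h\le1:\ h^{b_1-b}\ge\tau\}}h^{s(b_0-b)}\,\frac{dh}h .
\]
For small $\tau$, this is of order $\tau^{-s}$ if $b<b_0$, and of order $\tau^{-s}\log(1/\tau)$ if $b=b_0$. Since $s(b_1-b_0)=(d-1)/2$, it is of order $\tau^{-(d-1)/(2(b_1-b))}$ if $b_0<b<b_1$. If $b=b_1$, it is infinite for small $\tau$ and zero for large $\tau$. Now apply \eqref{exact}.
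\end{proof}

\begin{cor}
Let $w=a^b$ with $b\ge0$. If $b<\frac12+\frac{2k+1}{2(d-1)}$, then $E_n(U_w)=O(n^{-\alpha})$ on every convex body. On a polytope, and in particular on $Q^d$, this condition is also necessary.
\end{cor}

\begin{proof}
We have $I(w)^s=\int_Za^{s(\alpha-b)}\,d\xi\,dt$, and the condition on $b$ reads $s(b-\alpha)(d-1)<1$. It is sufficient because $a$ is bounded and $a\ge c_\Omega h^{d-1}$. On a polytope, let $\xi$ range over a compact set of positive measure in the interior of the normal cone at a vertex. The cuts near that vertex satisfy $a\le C_\Omega h^{d-1}$, which gives necessity.
\end{proof}

For ReLU networks on the disc, the classical rate is $n^{-5/4}$. It was obtained for the weight $1-t$ in \cite{DNPS}, and for $(1-t)^b$ with $b<11/8$ in \cite{YS}. Corollary \ref{C:ball} gives it for $(1-t)^{11/8}(\log\frac4{1-t})^\nu$ exactly when $\nu>3/4$. For $(1-t)^{11/8}$ itself, the error has the exact order $n^{-5/4}(\log n)^{3/4}$.

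\section{Concluding remarks}

On the ball and the cube, Theorem \ref{T:main} reduces the $L_2$ approximation of every weighted variation class to a packing problem for hyperplanes. On these domains an arbitrary weight has the classical rate if and only if $\gamma_n(w)=O(n^{-1/s})$. The theorem also shows that large, cancelling coefficients do not improve the worst-case error, apart from constant factors in the error and the width.

\subsection{Open problems}

\begin{enumerate}
\item[(i)] We have not proved \eqref{lower} for every convex body. It would follow from an extension of Lemma \ref{L:poly}. We also do not know whether its constant can be made independent of $\Omega$.
\item[(ii)] Our results concern $L_2(\Omega)$ only. Exponents for power weights in $L_q$ are given in \cite{YS}. It would be interesting to find the quantity that replaces \eqref{gamma} for an arbitrary weight when $q\ne2$.
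\end{enumerate}

\section{Appendix}

Here we prove Lemma \ref{L:local}. If $d$ is odd, we regard $f$ as a function on $B^D$ that does not depend on the last variable. Then $\|f\|_{L_2(B^D)}\le\sqrt2\|f\|_{L_2(B^d)}$. So in all cases we may work on $B:=B^D$. We first attach a test function on $B$ to each element of $\cH$.

Let $\cP_j$ be the space of complex polynomials of degree at most $j$ that are orthogonal in $L_2(B)$ to all polynomials of lower degree. For $g\in\cP_j$, the polynomial $x\cdot\nabla g-jg$ has degree less than $j$. The divergence theorem, applied to $x|g|^2$, therefore gives
\begin{equation}\label{trace}
\|g\|_{L_2(S^{D-1})}^2=(2j+D)\|g\|_{L_2(B)}^2 .
\end{equation}
Since $g$ has the parity of $j$, it agrees on the sphere with a homogeneous polynomial of degree $j$. By \eqref{trace} and a dimension count, each such homogeneous polynomial arises from exactly one $g\in\cP_j$.

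Let $C_j^\nu$ be the Gegenbauer polynomials, and put $W_j^\nu(t):=(1-t^2)^{\nu-1/2}C_j^\nu(t)/C_j^\nu(1)$. We use the known formula (see \cite{Petrushev,Xu})
\begin{equation}\label{radon}
\int_{B\cap\{\xi\cdot x=t\}}g=|B^{D-1}|\,g(\xi)\,W_j^{D/2}(t),\qquad g\in\cP_j .
\end{equation}
It holds because the mean of $g$ over the section is a polynomial in $t$ of degree at most $j$, is orthogonal to lower degrees with respect to $(1-t^2)^{(D-1)/2}$, and equals $g(\xi)$ at $t=1$.

Rodrigues' formula gives $\int_t^1W_j^\nu=W_{j-1}^{\nu+1}(t)/(2\nu+1)$ for $j\ge1$. Also, $C_{j-k-1}^\Lambda$ is a multiple of the $\Lambda$th derivative of the Chebyshev polynomial $T_{j+D/2}$. This is where we need $D$ to be even. Put $\lambda_j:=T_{j+D/2}^{(\Lambda)}(1)$. Then $\lambda_j=0$ for $j\le k$, and $0<\lambda_j\le Cj^{2\Lambda}$ for $j>k$. Integrating \eqref{radon} $k+1$ times gives
\begin{equation}\label{moment}
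\lambda_j\int_Bg\,\phi(\cdot;\xi,t)=c_0\,g(\xi)\,(1-t^2)^{\Lambda-1/2}\,T_{j+D/2}^{(\Lambda)}(t),\qquad g\in\cP_j,
\end{equation}
with $c_0>0$ independent of $j$. For $j\le k$ both sides vanish.

Now let $P\in\cH$, and let $P^{[j]}$ be the homogeneous terms of its Taylor series at $0$. The functions $\zeta\mapsto P(\zeta\xi)$, $\xi\in S^{D-1}$, are holomorphic and uniformly bounded on a disc of radius greater than one. So $P^{[j]}$ decays geometrically on the sphere, which justifies the termwise operations below. Let $g_j\in\cP_j$ agree with $P^{[j]}$ on the sphere, and define
\[
g_P:=\sum_j\lambda_jg_j .
\]
This function depends linearly on $P$ and is orthogonal to $\Pi_k$. Summing \eqref{moment}, with $t=\cos\theta$, gives
\begin{equation}\label{pairing}
\int_Bg_P\,\phi(\cdot;\xi,t)=\frac{c_0}2(1-t^2)^{\Lambda-1/2}\,\frac{d^\Lambda}{dt^\Lambda}\Big[e^{iD\theta/2}P(e^{i\theta}\xi)+e^{-iD\theta/2}P(e^{-i\theta}\xi)\Big].
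\end{equation}
Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\LL)$ for the measure $d\xi\,d\theta$. The term $P^{[j]}$ has frequency $j\ge0$ in $\theta$. So \eqref{trace} and Parseval's identity give
\begin{equation}\label{energy}
\|g_P\|_{L_2(B)}^2\le C\sum_jj^{4\Lambda-1}\|P^{[j]}\|_{L_2(S^{D-1})}^2\le C\,|\langle\partial_\theta^{4\Lambda-1}P,P\rangle| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{L:local}]
Constants may depend on $K$. Let $F_i$ be the given multipliers. As before, put $q_i:=q_{z_i,\e_i}$ and $\Theta_i(z):=(1+|z-z_i|/\e_i)^{-1}$. Define
\[
P_i:=q_i^{D+1}(1-q_i)^\Lambda F_i^{\Lambda+1}.
\]
This function vanishes to order at least $\Lambda+1$ at every point of $\cZ\setminus\{z_i\}$, including $\bar z_i$. By \eqref{pairing}, $g_{P_i}$ annihilates all terms of $f$ except $c_{z_i}\phi_{z_i}$.

By \eqref{factor}, $|\partial_\theta q_i(z_i)|=2(1-\e_i)/\e_i\ge1/\e_i$. So the $\theta$-derivatives of $P_i$ of order less than $\Lambda$ vanish at $z_i$, and $|\partial_\theta^\Lambda P_i(z_i)|\ge c\e_i^{-\Lambda}$. Since $|t|\le\frac12$ at $z_i$, formula \eqref{pairing} gives
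\begin{equation}\label{dual}
\Big|\int_Bg_{P_i}f\Big|\ge c\,|c_{z_i}|\,\e_i^{-\Lambda}.
\end{equation}

Next we bound the norm of a linear combination of these test functions. By \eqref{peak}, $|\partial_\theta^lP_i|\le C\e_i^{-l}\Theta_i^{D+1}$ on $\LL$ for $l\le J$. Integrate by parts so that all derivatives fall on the function with the larger scale. This gives
\[
|\langle\partial_\theta^{4\Lambda-1}P_i,P_j\rangle|\le C(\e_i\e_j)^{1/2-2\Lambda}\,\langle\Theta_i^{D+1},\Theta_j^{D+1}\rangle .
\]
For $P=\sum_iu_iP_i$ with $u_i\in\C$, it follows from \eqref{energy} that
\begin{equation}\label{bessel}
\|g_P\|_{L_2(B)}^2\le C\Big\|\sum_i|u_i|\e_i^{1/2-2\Lambda}\Theta_i^{D+1}\Big\|_{L_2(\LL)}^2\le C\sum_i|u_i|^2\e_i^{D+1-4\Lambda}.
\end{equation}
The last step is a standard use of the maximal function; compare \cite{FS}. The open balls $O_i\subset\LL$ with centers $z_i$ and radii $\e_i/2$ are disjoint and have measure $\approx\e_i^D$. If $g\ge0$ has Hardy--Littlewood maximal function $g^*$, a decomposition into dyadic annuli gives $\int_\LL\Theta_i^{D+1}g\le C\int_{O_i}g^*$. Duality and the $L_2$ bound for $g^*$ then yield $\|\sum a_i\Theta_i^{D+1}\|_{L_2(\LL)}\le C\|\sum a_i\chi_{O_i}\|_{L_2(\LL)}$ for all $a_i\ge0$.

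Finally, take $|u_i|=|c_{z_i}|\e_i^{\Lambda+2k+1}$, and choose the phases so that $u_i\int_Bg_{P_i}f\ge0$. Put $X:=\sum_ic_{z_i}^2\e_i^{2k+1}$. Since $2\Lambda=D+2k+2$, the last sum in \eqref{bessel} equals $X$. With \eqref{dual}, we obtain
\[
cX\le\int_Bg_Pf\le CX^{1/2}\|f\|_{L_2(B)},
\]
which proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18 (2017), no.~19, 1--53.

\bibitem{BaL} I.~B\'ar\'any and D.~G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.

\bibitem{Barron} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.

\bibitem{BoL} J.~Bourgain and J.~Lindenstrauss, Distribution of points on spheres and approximation by zonotopes, \emph{Israel J. Math.} 64 (1988), 25--31.

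\bibitem{DNPS} R.~DeVore, R.~D. Nowak, R.~Parhi and J.~W. Siegel, Weighted variation spaces and approximation by shallow ReLU networks, \emph{Appl. Comput. Harmon. Anal.} 74 (2025), 101713.

\bibitem{ELR} G.~Ewald, D.~G. Larman and C.~A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, \emph{Mathematika} 17 (1970), 1--20.

\bibitem{FS} C.~Fefferman and E.~M. Stein, Some maximal inequalities, \emph{Amer. J. Math.} 93 (1971), 107--115.

\bibitem{LSZ} W.~Li, L.~Shi and H.~Zhou, Minimum-norm interpolation in weighted variation spaces: direct and inverse problems, arXiv:2611.01105, 2026.

\bibitem{Makovoz} Y.~Makovoz, Random approximants and neural networks, \emph{J. Approx. Theory} 85 (1996), 98--109.

\bibitem{Petrushev} P.~P. Petrushev, Approximation by ridge functions and neural networks, \emph{SIAM J. Math. Anal.} 30 (1998), 155--189.

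\bibitem{Pisier} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle} 1980--1981, \'Ecole Polytechnique, Exp.~5.

\bibitem{Siegel} J.~W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

\bibitem{SX} J.~W. Siegel and J.~Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024), 481--537.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan, A data structure for dynamic trees, \emph{J. Comput. System Sci.} 26 (1983), 362--391.

\bibitem{Xu} Y.~Xu, Reconstruction from Radon projections and orthogonal expansion on a ball, arXiv:0705.1984, 2007.

\bibitem{YS} J.-Q. Yang and L.~Shi, Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints, arXiv:2610.36854, 2026.

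\end{thebibliography}

\end{document}
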